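# How Much Toll Differentiation Does Mixed Autonomy Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When vehicle types congest roads differently, tolls that treat all users of a road alike cannot guarantee optimal routing. On parallel roads with affine latencies, an infinitesimal differentiation is known to repair this. We determine how far that phenomenon extends. Consider a two-way network with one source-destination pair and two vehicle types. We show that nonnegative fixed tolls with arbitrarily small differentiation can make every equilibrium optimal, for all demands and all strictly increasing affine latencies, if and only if the network is series-parallel. On every other such network the loss can be linear in the degree of asymmetry $k$. If the differentiation may depend on a route recommended to each driver, the same characterization holds for any number of types and all continuous nondecreasing latencies. Both positive results allow arbitrary source-destination pairs in directed series-parallel networks. Finally, for general acyclic networks with Bureau of Public Roads latencies, we find the worst-case differentiation required, with recommendations allowed, to within a factor of two. For affine latencies it lies between $(k-1)^2/(8k)$ and $(k-1)^2/(4k)$ times each road's latency at the optimum.

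## I. INTRODUCTION

Autonomous and human-driven vehicles keep different headways, so the delay on a road depends on which vehicles use it as well as on how many. In this setting of *mixed autonomy*, the inefficiency of selfish routing grows with the *degree of asymmetry* $k$, the largest ratio between the congestion effects of two vehicle types on a road [4]. *Anonymous* tolls, which are the same for all users of a road, can leave a loss linear in $k$ even on two parallel roads [1], [2]. *Differentiated* tolls do better, but they raise concerns of fairness and privacy.

Lazar and Pedarsani [1] discovered that this conflict can vanish. On parallel roads with affine latencies, tolls that differ by an arbitrarily small amount make every equilibrium optimal. Their optimal tolls for general networks, in contrast, charge each type its full marginal externality. This leaves two questions. On which networks is an infinitesimal differentiation enough? Where it is not, how much is needed?

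We study both questions for fixed tolls computed from an optimal routing. We consider differentiation by vehicle type, and also differentiation by recommended route, which formalizes a suggestion in [1] to give small gifts to drivers who follow a recommendation. Our contributions are as follows.

- On directed series-parallel networks with two vehicle types and strictly increasing affine latencies, an infinitesimal differentiation by type is optimal. This can fail with four types.
- On the same networks, an infinitesimal differentiation by recommended route is optimal for any number of types and all continuous nondecreasing latencies. In equilibrium, all vehicles on a road pay the same toll.
- Among two-way networks with one source-destination pair and nonnegative tolls, these guarantees hold exactly for the series-parallel networks. On every other one, the loss can approach a factor of $(3+\sqrt k)^2/16$.
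- On acyclic networks with Bureau of Public Roads (BPR) latencies, we determine the worst-case differentiation required, with recommendations allowed, to within a factor of two. It is of second order in $k-1$ as $k\to1$.

**Previous Work.** Marginal cost tolls are optimal for one vehicle type [5], and for several types when the social cost is strictly convex [6], which generally fails in mixed autonomy. Mehr and Horowitz [3] give optimal differentiated tolls for two types whose asymmetry is the same on all roads. They also show that nonnegative anonymous tolls may fail to support any optimal equilibrium. Optimal tolls for affine latencies are given in [2] for parallel roads and in [1] for general networks. The closest result to ours is [1, Thm. 5], which treats infinitesimal differentiation on parallel roads. We keep its plan of equalizing route costs and then breaking ties.

Network topology is known to govern uniqueness of equilibrium for users with different cost functions [7] and for atomic users [8], [9]. In particular, series-parallel graphs arise in [9] for two types of players. They also characterize the absence of Braess's paradox [10]. In those models all flow congests equally. In ours it does not, equilibria are not unique even on two parallel roads, and uniqueness has to be created by the tolls. Route recommendations and personalized incentives are studied for other purposes in [13], [14].

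## II. MODEL

A network is a directed graph with $n$ roads, used by nonatomic flow of $m$ vehicle types. Each of finitely many *commodities* has a source, a destination, a type and a demand. Its *routes* are the simple paths from its source to its destination. A flow $f$ assigns all demand to routes. We write $z_i^j$ for the resulting flow of type $j$ on road $i$, and set $z_i=(z_i^1,\dots,z_i^m)$ and $x_i=\sum_j z_i^j$. Throughout, "some drivers" means a positive mass of drivers.

All vehicles on road $i$ experience the latency $c_i(z_i)\ge0$, which is continuous and nondecreasing in each coordinate. A flow is *optimal* if it minimizes the social cost
$$C(z)=\sum_i x_i\,c_i(z_i).$$
The *BPR latencies* with exponent $\sigma\ge1$ are
$$c_i(z_i)=b_i+\Big(\sum_j a_i^jz_i^j\Big)^{\sigma},\qquad b_i\ge0,\quad a_i^j>0 .$$
We call them *affine* when $\sigma=1$, so affine latencies are always strictly increasing. Their degree of asymmetry is $k=\max_{i,j,j'}a_i^j/a_i^{j'}$.

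Tolls do not vary with the flow. The drivers of each commodity are divided into finitely many groups, and a driver pays $\tau_i+\theta_i$ on road $i$. The *anonymous toll* $\tau_i$ is common to all drivers, while the *surcharge* $\theta_i\ge0$ may depend on the group. Tolls are *nonnegative* if $\tau\ge0$, and *$\epsilon$-differentiated* if every surcharge is at most $\epsilon$. We distinguish two kinds of differentiation.

- Tolls are *type-based* if the surcharges depend only on the vehicle type, as in [1].
- Tolls are *recommendation-based* if each driver is recommended a route and the surcharges depend only on that route. The recommendations add up to a target flow, and drivers are free to ignore them.

**Definition 1.** A flow is a *Wardrop Equilibrium* if every group uses only routes that minimize its latency plus tolls. Tolls are *optimal* if every Wardrop Equilibrium is an optimal flow.

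Equilibria exist because the costs are continuous [15]. We mark quantities of the target flow $f^*$ with a star, and write
$$c_i^*=c_i(z_i^*),\qquad \delta_i=c_i(z_i)-c_i^* .$$
For a path $p$, we write $\delta(p)=\sum_{i\in p}\delta_i$, and likewise for other road quantities.

In an acyclic network, choose node potentials $\pi$ that increase quickly along a topological order. The *leveling tolls* on the roads $i=(u,v)$,
$$\tau_i=\pi(v)-\pi(u)-c_i^*, \tag{1}$$
are then nonnegative. Under them, latency plus anonymous toll along a path $p$ equals $\delta(p)$ plus a constant that depends only on the endpoints of $p$. These tolls extend the anonymous part of the tolls in [1, Thm. 5].

A *series-parallel* network is either a single road, or is obtained by joining two series-parallel networks in series or in parallel. Fix such a construction, and call the networks that occur in it *components*. A component $H$ has a source $s_H$, a sink $t_H$ and $n_H$ roads. Its other nodes are *interior*. The two parts of a parallel component are its *branches*. By induction, the network is acyclic, any two components are nested or share no road, and an interior node of $H$ meets only roads of $H$.

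A path *through* $H$ is a path from $s_H$ to $t_H$ within $H$. A route *crosses* $H$ if it contains such a path. In equilibrium, a driver who crosses $H$ takes a path through $H$ that is cheapest for that driver. Commodities may start and end at arbitrary nodes.

**Lemma 1.** *Let $H$ be a component.*

1. *If $H$ is parallel, a route crosses $H$ if and only if it crosses one branch, and it then uses no road of the other.*
2. *If a route uses a road of $H$ without crossing $H$, then no route of its commodity crosses $H$.*
3. *If $K$ is a part of a series component $H$, and one route of a commodity crosses $K$ but not $H$, then all its routes do so.*

We defer the proofs of the lemmas and propositions to the appendix.

## III. DIFFERENTIATION BY VEHICLE TYPE

We begin with the basic case of mixed autonomy, in which there are two vehicle types.

**Assumption 1.** There are two types, and each latency is strictly increasing in both. There are constants $\omega_1,\omega_2>0$ such that, on every road, $x_ic_i(z_i)$ is concave along each line on which $\omega_1z_i^1+\omega_2z_i^2$ is constant.

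All affine latencies satisfy this with $\omega_1=\omega_2$. So do all strictly increasing functions of $\omega_1z_i^1+\omega_2z_i^2$, which include the BPR latencies with constant asymmetry studied in [3].

Let $F_H^j$ be the flow of type $j$ that crosses $H$. A path through $H$ is *mixed* if every component $K\subseteq H$ that it crosses, including $H$, has $F_K^{*1}>0$ and $F_K^{*2}>0$. The next lemma adapts the cycle-breaking argument of [2, Thm. 1].

**Lemma 2.** *Under Assumption 1, there is an optimal flow $f^*$ for which no parallel component has mixed paths through both branches.*

Fix this flow and levy the leveling tolls (1). For each branch $K$ and type $j$, set
$$\theta_K^j=\begin{cases}0&\text{if }F_K^{*j}>0,\\ \epsilon/n&\text{otherwise.}\end{cases} \tag{2}$$
Add $\theta_K^j$ to the toll of type $j$ on each road of $K$ that leaves $s_K$. A road lies in at most $n$ branches, so these tolls are $\epsilon$-differentiated.

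**Theorem 1.** *Consider a series-parallel network with arbitrary source-destination pairs, under Assumption 1. For every $\epsilon>0$, every Wardrop Equilibrium under the nonnegative type-based tolls (1)–(2) has the optimal road flows $z^*$.*

*Proof.* Fix an equilibrium and let $d_H^j=F_H^j-F_H^{*j}$. By Lemma 1, $d^j$ takes the same value on a series component and on its two parts, and it adds over the branches of a parallel component. It is zero on the whole network.

Let $\lambda_H^j$ be the minimum, over paths $p$ through $H$, of $\delta(p)$ plus the sum of $\theta_K^j$ over the branches $K\subsetneq H$ that $p$ crosses. The expression being minimized is the cost of $p$ to type $j$, up to a term that does not depend on $p$. On a single road, $\lambda_i^j=\delta_i$. In series, the values $\lambda^j$ add. For a parallel component, $\lambda_H^j=\min_K(\lambda_K^j+\theta_K^j)$ over its two branches.

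A branch with $d_K^j>0$ is used by type $j$ in equilibrium, and a branch with $d_K^j<0$ is used by type $j$ in $f^*$. Hence
$$d_K^j>0\ \Rightarrow\ \lambda_H^j=\lambda_K^j+\theta_K^j,\qquad d_K^j<0\ \Rightarrow\ \lambda_H^j\le\lambda_K^j . \tag{3}$$

We prove three statements by induction on $H$, where $\{j,j'\}=\{1,2\}$.

- **(A)** If $d_H^j>0$ and $d_H^{j'}\ge0$, then $\lambda_H^j>0$.
- **(B)** If $d_H^j<0$ and $d_H^{j'}\le0$, then $\lambda_H^j<0$.
- **(C)** If $d_H^j>0>d_H^{j'}$, then $\lambda_H^j\ge\lambda_H^{j'}$. If equality holds and $F_H^{*j}>0$, there is a mixed path through $H$.

For a single road, (A) and (B) follow from strict monotonicity. Statement (C) holds because $\lambda^1=\lambda^2$, and because $d^{j'}<0$ implies $F^{*j'}>0$. For a series component, we add the statements for the two parts. Equality in (C) forces equality in both parts, whose mixed paths can then be joined.

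Now let $H$ be parallel, with branches $H_1$ and $H_2$. If a branch $K$ has $d_K^j>0>d_K^{j'}$, then (3) and (C) give
$$\lambda_H^j=\lambda_K^j+\theta_K^j\ \ge\ \lambda_K^{j'}\ \ge\ \lambda_H^{j'} . \tag{4}$$
Equality throughout requires $\theta_K^j=0$, which means $F_K^{*j}>0$, and it requires $\lambda_K^j=\lambda_K^{j'}$. It therefore yields a mixed path through $K$. It follows that the pattern
$$d_{H_1}^j>0>d_{H_1}^{j'}\quad\text{and}\quad d_{H_2}^{j'}>0>d_{H_2}^j \tag{5}$$
is impossible. Indeed, (4) applied to both branches would force equality in both, contrary to Lemma 2.

We prove (A) in a stronger form: *if some branch has $d^j>0$, and $d_H^{j'}\ge0$, then $\lambda_H^j>0$.* Say $d_{H_1}^j>0$. If $d_{H_1}^{j'}\ge0$, then $\lambda_H^j\ge\lambda_{H_1}^j>0$. Otherwise $d_{H_2}^{j'}>0$, and $d_{H_2}^j\ge0$ because (5) is impossible. Then (4), (3) and (A) give
$$\lambda_H^j\ge\lambda_H^{j'}\ge\lambda_{H_2}^{j'}>0.$$

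We prove (B) in the corresponding form: *if some branch has $d^j<0$, and $d_H^{j'}\le0$, then $\lambda_H^j<0$.* Say $d_{H_1}^j<0$. If $d_{H_1}^{j'}\le0$, then $\lambda_H^j\le\lambda_{H_1}^j<0$. Otherwise $d_{H_2}^{j'}<0$, and $d_{H_2}^j\le0$ because (5) is impossible. Then
$$\lambda_H^j\le\lambda_H^{j'}\le\lambda_{H_2}^{j'}<0.$$

For (C), if some branch has $d^j>0>d^{j'}$, we use (4). Otherwise, a branch with $d^j>0$ has $d^{j'}\ge0$, so $\lambda_H^j>0$. A branch with $d^{j'}<0$ has $d^j\le0$, so $\lambda_H^{j'}<0$. This completes the induction.

Finally, suppose that a parallel component has $d_H^1=d_H^2=0$, but $d_{H_1}^j\ne0$ for some $j$. Then $d^j$ is positive on one branch and negative on the other. The stronger forms of (A) and (B) give both $\lambda_H^j>0$ and $\lambda_H^j<0$, a contradiction. Descending from the whole network, we find $d=0$ on every component, and in particular on every road. ∎

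On parallel roads, [1] allows any number of types. This does not persist on series-parallel networks.

**Proposition 1.** *There is a series-parallel network with seven roads, two source-destination pairs, four vehicle types and affine latencies in which, for all small enough $\epsilon$, no type-based $\epsilon$-differentiated tolls are optimal.*

## IV. DIFFERENTIATION BY RECOMMENDED ROUTE

Recommendations remove the restrictions on both the types and the latencies. They do so by discouraging large detours more than small ones.

Consider a driver with recommended route $p$. For each parallel component $H$ that $p$ crosses, take the branch that $p$ avoids. On each road of that branch that leaves $s_H$, levy the surcharge
$$\epsilon\,n_H/n. \tag{6}$$
No two avoided branches are nested, since $p$ would then use a road of the larger one. The tolls are therefore $\epsilon$-differentiated, and the route $p$ carries no surcharge.

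**Theorem 2.** *Consider a series-parallel network with arbitrary source-destination pairs, any number of types, and continuous nondecreasing latencies. Let $f^*$ be any Wardrop Equilibrium under anonymous tolls $\tau$. Recommend $f^*$ and add the surcharges (6). Then, for every $\epsilon>0$, the only Wardrop Equilibrium is the one in which all drivers follow their recommendations.*

*Proof.* Fix an equilibrium. Let $D_H$ be the least latency plus anonymous toll of a path through $H$. Let $D_H^*$ be the same quantity at $f^*$, and put $\lambda_H=D_H-D_H^*$.

A driver is *gained* by $H$ if the actual route crosses $H$ and the recommended route does not. The driver is *lost* by $H$ in the opposite case. Let $g_H$ and $\ell_H$ be the masses gained and lost. Both are zero for the whole network. By Lemma 1, both are the same for a series component and for its parts. A driver *switches* from one branch of a parallel component to the other if the recommended route crosses the first and the actual route crosses the second.

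**Lemma 3.** *Let $H$ be parallel. Drivers gained by $H$ cross a branch $K$ with $D_K=D_H$. If some drivers switch from $H_1$ to $H_2$, then $D_{H_2}<D_{H_1}$, and*
$$g_{H_1}=0,\qquad \ell_{H_2}\le\ell_H,\qquad \lambda_{H_2}\le\lambda_H<\lambda_{H_1}. \tag{7}$$

We claim that, for every component,
$$\ell_H=0\ \Rightarrow\ \lambda_H\ge0,\qquad g_H=0\ \Rightarrow\ \lambda_H\le0. \tag{8}$$
For a single road this is monotonicity of the latency. In series, the values $\lambda$ add. Suppose $H$ is parallel and nobody switches. Then each branch gains at most $g_H$ and loses at most $\ell_H$, and $\lambda_H$ lies between $\lambda_{H_1}$ and $\lambda_{H_2}$, so (8) follows by induction. If drivers switch from $H_1$ to $H_2$, then by (7) the first implication follows from its version for $H_2$, and the second from its version for $H_1$.

Now let $H$ be parallel with $\ell_H=0$. If drivers switched from $H_1$ to $H_2$, then (7) and (8) would give
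$$0\le\lambda_{H_2}<\lambda_{H_1}\le0.$$
So nobody switches, and neither branch loses any drivers. Descending from the whole network, we find that no road loses any drivers. Each actual route thus contains the recommended route, and so equals it. ∎

Every flow is an equilibrium under its own leveling tolls (1), which gives the following.

**Corollary 1.** *In the setting of Theorem 2, for every $\epsilon>0$ there are optimal nonnegative recommendation-based $\epsilon$-differentiated tolls under which nobody pays a surcharge in equilibrium.*

**Remark 1.** Theorem 2 also applies with $\tau=0$. Infinitesimal surcharges alone can therefore select the best untolled equilibrium of a series-parallel network.

One might expect an error in the anonymous tolls to overwhelm a surcharge that is much smaller than the error. For affine latencies this does not happen. The constant below is large, but it does not depend on $\epsilon$.

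**Proposition 2.** *In Theorem 2, let the latencies be affine with coefficients $a_i^j\in[\underline a,\bar a]$. Suppose the anonymous toll charged on each road differs from $\tau_i$ by at most $\eta$. Then, for every $\epsilon>0$, the mass of drivers who ignore their recommendations in any equilibrium is at most $n(1+n^2\bar a/\underline a)^n\,\eta/\bar a$.*

## V. LIMITS OF INFINITESIMAL DIFFERENTIATION

We now show that the series-parallel condition is necessary, using the undirected framework of [7], [10]. A *two-way network* is an undirected multigraph with terminals $s$ and $t$ in which every edge lies on a simple $s$–$t$ path. Each edge stands for two opposite roads with separate latencies and tolls. All demand travels from $s$ to $t$.

We use the following facts [10], [11]; see also [12, Def. 2 and Prop. 2]. If the multigraph is series-parallel with these terminals, all routes traverse each edge in the same direction, so the usable roads form a directed series-parallel network. Otherwise it contains a *Wheatstone subgraph*. This consists of four distinct nodes $s',u,v,t'$ joined by five internally disjoint paths $s'u$, $s'v$, $ut'$, $vt'$ and $uv$, together with disjoint, possibly trivial, paths from $s$ to $s'$ and from $t'$ to $t$.

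In our lower bounds, a road has a *light* type and a *heavy* type, whose coefficients are in the ratio $1:k$. Hölder's inequality gives
$$x_i\big(z_i^{\rm light}+kz_i^{\rm heavy}\big)^\sigma\ge w_i^{\sigma+1},\qquad w_i:=z_i^{\rm light}+k^{\sigma/(\sigma+1)}z_i^{\rm heavy}. \tag{9}$$

**Theorem 3.** *Take any two-way network that is not series-parallel, any $k>1$, and any $\rho<(3+\sqrt k)^2/16$. There are demands for two types, affine latencies with degree of asymmetry $k$, and an $\epsilon>0$ with the following property. Under all nonnegative $\epsilon$-differentiated tolls, with any groups, every equilibrium costs at least $\rho$ times the optimum.*

*Proof.* A Wheatstone subgraph contains four routes. Route $U$ uses $s'u$ and $ut'$, and route $V$ uses $s'v$ and $vt'$. Route $R_1$ uses $s'u,uv,vt'$, and route $R_2$ uses $s'v,vu,ut'$. Let $W$ be the set of roads on these routes.

Choose one special road of $W$ on each of the four outer paths. On $s'u$ and $vt'$ its latency is $z_i^1+kz_i^2$. On $s'v$ and $ut'$ its latency is $kz_i^1+z_i^2$. For a small $\eta>0$, give the other roads of $W$ latency $\eta(1+x_i)$, and the roads outside $W$ latency $\eta^{-2}+x_i$. Each type has demand one. Sending type 1 along $R_1$ and type 2 along $R_2$ costs at most $4+6n\eta$.

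Let $\epsilon<\eta/n$, fix an equilibrium, and write $\bar c=c+\tau$. If $R_1$ and $R_2$ were both used, then
$$\bar c(R_1)\le\bar c(U)+n\epsilon,\qquad \bar c(R_2)\le\bar c(V)+n\epsilon.$$
Adding these gives $\bar c(uv)+\bar c(vu)\le2n\epsilon<2\eta$. This is impossible, because tolls are nonnegative and each direction has latency at least $\eta$. By symmetry, we may assume $R_2$ is unused.

If a mass of at least $\eta$ uses roads outside $W$, then $C\ge1/\eta$. Otherwise, at least $1-\eta$ of each type uses $U$, $V$ or $R_1$. Each unit of type 1 on these routes contributes at least $2$ to the sum of $w_i$ over the special roads, and each unit of type 2 contributes at least $1+\sqrt k$. By (9) and the Cauchy–Schwarz inequality,
$$C\ge(1-\eta)^2(3+\sqrt k)^2/4.$$
Taking $\eta$ small proves the theorem. ∎

Since $(3+\sqrt k)^2/16>1$, Theorems 1 and 3 and Corollary 1 give the characterization.

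**Theorem 4.** *For a two-way network, the following are equivalent.*

1. *The network is series-parallel.*
2. *For two types, all demands, all affine latencies and every $\epsilon>0$, there are optimal nonnegative type-based $\epsilon$-differentiated tolls.*
3. *For any number of types, all demands, all continuous nondecreasing latencies and every $\epsilon>0$, there are optimal nonnegative recommendation-based $\epsilon$-differentiated tolls.*

## VI. DIFFERENTIATION IN GENERAL ACYCLIC NETWORKS

The obstruction in Theorem 3 is a cycle in the desired flow. An acyclic network has no such obstruction, since the leveling tolls make the optimum an equilibrium. Other equilibria may still remain, and we now measure the differentiation needed to remove them.

Given an optimal flow $f^*$, we say that tolls have *relative differentiation* at most $\gamma$ if every surcharge satisfies $\theta_i\le\gamma c_i^*$. Define
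$$\Gamma(k,\sigma)=\max_{1/k\le r\le1}\,(1-r)\big((kr)^\sigma-1\big).$$
Then $\Gamma(k,1)=(k-1)^2/(4k)$, and $\Gamma(k,\sigma)\sim\sigma(k-1)^2/4$ as $k\to1$.

**Theorem 5.** *Fix $k>1$ and $\sigma\ge1$, and consider acyclic networks with arbitrary source-destination pairs and BPR latencies of exponent $\sigma$ and degree of asymmetry at most $k$.*

1. *If $\gamma>\Gamma(k,\sigma)$, then every such network, with any number of types, has optimal nonnegative recommendation-based tolls with relative differentiation at most $\gamma$.*
2. *If $0\le\gamma<\Gamma(k,\sigma)/2$, then some such network, with two types and a unique optimal flow, has no optimal tolls with relative differentiation at most $\gamma$. This holds even if subsidies and arbitrary groups are allowed.*

*Proof.* We prove the first statement here and the second in the appendix. We use the Variational Inequality argument of [1], [16], but compare each driver with that driver's own recommendation.

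Recommend an optimal flow $f^*$. On road $i=(u,v)$, levy $\tau_i=\pi(v)-\pi(u)-(1+\gamma)c_i^*$, with $\pi$ chosen so that $\tau\ge0$. Add the surcharge $\gamma c_i^*$ on every road outside the driver's recommended route. In equilibrium, a driver who is recommended $p$ and takes $q$ satisfies
$$\delta(q)-\delta(p)+\gamma\,c^*(p\setminus q)\le0.$$
Let $g_i$ and $\ell_i$ be the masses gained and lost by road $i$, as in Section IV. Summing over drivers gives
$$\gamma\sum_i\ell_ic_i^*\le\sum_i(\ell_i-g_i)\,\delta_i . \tag{10}$$

We claim that $(\ell_i-g_i)\delta_i\le\Gamma\ell_ic_i^*$ on every road. If $\ell_i=0$, then $\delta_i\ge0$ and the claim is clear. Otherwise put $\rho=g_i/\ell_i$ and $y=\sum_ja_i^jz_i^j$. Let $Y\le y^*$ be the part of $y^*$ due to the lost drivers. The gained drivers contribute between $Y\rho/k$ and $Yk\rho$ to $y$. The left side of the claim is positive in only two cases.

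- *Case $\rho<1$ and $\delta_i>0$.* Here $k\rho>1$ and $y\le y^*+Y(k\rho-1)\le k\rho y^*$. The left side is at most $\ell_i(1-\rho)((k\rho)^\sigma-1)(y^*)^\sigma$.
- *Case $\rho>1$ and $\delta_i<0$.* Here $r=\rho/k$ lies in $(1/k,1)$, and $y\ge y^*-Y(1-r)\ge ry^*$. The left side is at most $\ell_i(kr-1)(1-r^\sigma)(y^*)^\sigma$. By convexity,
$$(kr-1)(1-r^\sigma)\le\sigma(kr-1)(1-r)\le(1-r)\big((kr)^\sigma-1\big).$$

Since $(y^*)^\sigma\le c_i^*$, the claim follows. With $\gamma>\Gamma$, inequality (10) forces $\sum_i\ell_ic_i^*=0$. A road with $\ell_i>0$ has $c_i^*>0$, so no road loses any drivers. Hence all drivers follow their recommendations. ∎

**Remark 2.** For affine latencies, the type-based tolls $a_i^jx_i^*$ of [1, Thm. 1] can differ by $(k-1)c_i^*$. When $k=2$, this is the entire latency of the road. With recommendations, any relative differentiation above $1/8$ suffices on every acyclic network, and anything below $1/16$ can fail. In particular, the failure of infinitesimal differentiation is not caused only by cycles or by the exclusion of subsidies.

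## VII. CONCLUSION AND FUTURE WORK

We have shown that, among two-way networks with one source-destination pair and nonnegative tolls, infinitesimal differentiation guarantees optimal routing exactly on the series-parallel networks. Vehicle type is a sufficient basis for differentiation when there are two types and the latencies are affine. Recommended routes are sufficient for any number of types and all continuous nondecreasing latencies. In general acyclic networks with BPR latencies, a positive differentiation may be required, and with recommendations its worst-case size is of second order in the asymmetry near $k=1$.

Several questions remain open. Theorem 1 and Proposition 1 do not decide the case of three types. The two bounds in Theorem 5 differ by a factor of two. We have also not characterized the one-way networks on which infinitesimal differentiation always succeeds. Finally, our optimal tolls are computed from an optimal flow, and we have not addressed the cost of finding one.

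## VIII. APPENDIX

### A. Proof of Lemma 1

Every node of $H$ lies on a path through $H$. By acyclicity, a route that crosses $H$ uses no road of $H$ before $s_H$ or after $t_H$, and neither of its endpoints is interior to $H$. Statement 1 follows because the two branches share no interior node.

For statement 2, follow the route in both directions from a road of $H$. It stays in $H$ until it reaches $s_H$ and $t_H$, unless one of its endpoints is interior to $H$. In that case no route with the same endpoints crosses $H$.

For statement 3, suppose $K$ is the first part of $H$; the other case is symmetric. The source of the commodity is not interior to $H$, so its destination is. The destination is reachable from $t_K$, so it belongs to the second part. Every route of the commodity must enter $H$ at $s_H$ and pass through $t_K$. It therefore crosses $K$, and it does not cross $H$. ∎

### B. Proof of Lemma 2

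Among the optimal flows, choose one that maximizes $\sum_{K,j}(F_K^j)^2$. Two drivers of the same type who cross a component may exchange their paths through it without changing any $F_K^j$.

Using such exchanges, we can make some drivers of each type follow any given mixed path. This is clear for a single road, and for a parallel component it follows by induction. For a series component, first arrange it within each part. Then take some drivers of that type who cross the whole component, and give them the two pieces by exchanges.

Suppose $p_1$ and $p_2$ are mixed paths through the two branches of a parallel component, and arrange that both types use both paths. Move a mass $\omega_2\xi$ of type 1 from $p_1$ to $p_2$, and a mass $\omega_1\xi$ of type 2 from $p_2$ to $p_1$. This is feasible for small $\xi$ of either sign. It preserves $\omega_1z_i^1+\omega_2z_i^2$ on every road, so $C$ is concave in $\xi$. As $C$ is minimized at $\xi=0$, it is constant near $0$. But $\sum_{K,j}(F_K^j)^2$ is strictly convex in $\xi$, which contradicts the choice of flow. ∎

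### C. Proof of Lemma 3

Consider a driver gained by $H$. By Lemma 1, the recommended route $p$ uses no road of $H$. Any surcharge within $H$ must then come from an avoided branch that contains $H$, and such a surcharge is the same on all paths through $H$. The driver therefore takes a branch $K$ with $D_K=D_H$.

Next consider a driver who switches from $H_1$ to $H_2$. The driver's cost through $H_2$ is at least $D_{H_2}+\epsilon n_H/n$. Let $q$ be a path through $H_1$ that attains $D_{H_1}$. Each surcharge on $q$ arises at a parallel component $K\subseteq H_1$ where $p$ and $q$ take different branches. No two of these components are nested, since the smaller would lie in a single branch of the larger and be crossed by both $p$ and $q$. Their sizes thus sum to at most $n_{H_1}$, and $q$ costs the driver at most $D_{H_1}+\epsilon n_{H_1}/n$. Since $n_{H_1}<n_H$, equilibrium implies $D_{H_2}<D_{H_1}$.

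Consequently nobody switches from $H_2$ to $H_1$, and all drivers gained by $H$ cross $H_2$. This gives $g_{H_1}=0$ and $\ell_{H_2}\le\ell_H$. The equilibrium $f^*$ uses $H_1$, so $D_H^*=D_{H_1}^*\le D_{H_2}^*$. Hence $\lambda_H=D_{H_2}-D_{H_1}^*$, which yields the remaining inequalities in (7). ∎

### D. Proof of Proposition 1

The network has two branches from $s$ to $t$. The upper branch is a parallel pair of roads $1,2$, followed by a parallel pair $3,4$. The lower branch is road $5$, followed by a parallel pair $6,7$. Types 1, 2 and 3 each have demand $2$ from $s$ to $t$. Type 4 has demand $1$ from the head of road $5$ to $t$. With constants $b$ and $M$ chosen below, the latencies are
$$\begin{aligned}
c_1&=22+2x_1+z_1^3, & c_2&=28+x_2+z_2^1+z_2^2,\\
c_3&=22+2x_3+z_3^2, & c_4&=28+x_4+z_4^1+z_4^3,\\
c_5&=x_5+8z_5^1, & c_6&=x_6+8(z_6^2+z_6^3)+Mz_6^4,\\
c_7&=b+x_7/100. &&
\end{aligned}$$
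In the flow $f^*$, types 1, 2 and 3 send one unit along $(1,3)$, $(1,4)$ and $(2,3)$ respectively. Each sends its other unit along $(5,6)$. Type 4 uses road $7$.

*The flow $f^*$ is the unique optimum.* Let $\mu$ be the flow of types 1–3 on road $7$, and $\nu$ the flow of type 4 on road $6$.

First suppose $\mu=\nu=0$, so that $c_5+c_6=10x_5$. Dropping the type-specific terms of $c_1,\dots,c_4$ bounds $C$ below by a strictly convex quadratic in $(x_1,\dots,x_5)$. At $(2,1,2,1,3)$, all five routes avoiding road $7$ have marginal cost $60$, so this point minimizes the quadratic. Hence $C(z)\ge C(z^*)+10(x_5-3)^2$. Also, $C(z)=C(z^*)$ requires these road totals and the vanishing of the dropped terms, which forces $z=z^*$.

In general, let $z'$ be obtained from $z$ by moving the masses $\mu$ and $\nu$ back. Let $L$ be a Lipschitz constant for this operation on the cost with $b=M=0$. Choose $b=L+1$ and $M=b^2+2b$. Then
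$$C(z)\ge C(z')+\mu+(Mx_6-2b)\nu .$$
If $x_6\ge1$, this exceeds $C(z^*)$ unless $z=z^*$. If $x_6<1$, then either $\mu\ge1$ or $x_5<2$, so $C(z')+\mu\ge C(z^*)+1$. Since $x_6\ge\nu$, the last term is at least $-b^2/M>-1$. Again $C(z)>C(z^*)$.

*There is a second equilibrium.* Optimal tolls would make $f^*$ an equilibrium. At $f^*$, let $\alpha\ge0$ be the least amount by which road $7$ costs more than road $6$ for any of the types 1–3, and let type $j$ attain it. Let $\beta\ge0$ be the amount by which road $6$ costs type 4 more than road $7$. Then $\alpha+\beta\le2\epsilon$.

Starting from $f^*$, move a mass $\mu$ of type $j$ from road $6$ to road $7$, and a mass $\nu$ of type 4 from road $7$ to road $6$. Put
$$\xi=\big(a_6^j\mu-(M+1)\nu\big)/34,\qquad\text{where } a_6^j\in\{1,9\}.$$
Move $\xi$ of type 1 from $(5,6)$ to its upper route, and $2\xi$ of each of types 2 and 3 from their upper routes to $(5,6)$. Then
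$$\delta_1=\dots=\delta_4=-2\xi,\qquad\delta_5=-5\xi,\qquad\delta_6=\xi .$$
All five routes avoiding road $7$ thus change by the same amount. Moreover $\delta_6-\delta_7=A_1\mu-A_2\nu$, where $A_1=a_6^j/34-1/100$ and $A_2=(M+1)/34-1/100$ are positive.

If $\alpha>0$, take $(\mu,\nu)=(\alpha/A_1,0)$. If $\alpha=0<\beta$, take $(\mu,\nu)=(0,\beta/A_2)$. If both vanish, take small positive $\mu$ and $\nu$ with $A_1\mu=A_2\nu$. In each case $-\beta\le\delta_6-\delta_7\le\alpha$, with equality on the right if $\mu>0$ and on the left if $\nu>0$. For small $\epsilon$ the new flow is feasible, so it is an equilibrium different from $f^*$. ∎

### E. Proof of Proposition 2

Define $D_H$ using the tolls charged, and $D_H^*$ using the intended tolls. The proof of Lemma 3 is unchanged. The induction that proved (8) now shows that $g_H=0$ implies $\lambda_H\le n_H\eta$. We also claim that
$$\lambda_H\ge\underline a\,g_H/n_H-n_H(\bar a\,\ell_H+\eta). \tag{11}$$
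This is immediate for a single road and is preserved in series. For a parallel component, it suffices to find a branch $K$ with $D_K=D_H$, $\ell_K\le\ell_H$ and $g_K/n_K\ge g_H/n_H$, since then $\lambda_H\ge\lambda_K$. If drivers switch to $H_2$, take $K=H_2$. If nobody switches and $g_H>0$, take a branch that maximizes $g_K/n_K$; it is a cheapest branch by Lemma 3. Otherwise take any cheapest branch.

Suppose a mass $\mu>0$ switches from $H_1$ to $H_2$. Then $\mu\le g_{H_2}$ and $\lambda_{H_2}<\lambda_{H_1}\le n_{H_1}\eta$. Applying (11) to $H_2$ gives $\mu\le n^2(\bar a\ell_H+\eta)/\underline a$. Each branch $K$ has $\ell_K\le\ell_H+\mu$, so
$$\bar a\ell_K+\eta\le(1+n^2\bar a/\underline a)(\bar a\ell_H+\eta).$$
The whole network has $\ell=0$, and the nesting depth is at most $n$. Every driver who ignores a recommendation is lost by some road, so summing over the roads proves the bound. ∎

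### F. Proof of Theorem 5, Statement 2

*Parameters.* Let $\varphi(r)=(1-r)((kr)^\sigma-1)$. At a maximizer, which is interior to $[1/k,1]$, the first-order condition gives
$$1-(kr)^{-\sigma}=\sigma(1-r)/r>1-r,$$
so $r(kr)^\sigma>1$. Numbers of the form $q^{-1/N}$, with $q\ge2$ an integer and $N$ even, are dense in $(0,1)$. We can therefore choose $r=q^{-1/N}$ with
$$\varphi(r)>2\gamma,\qquad k^{\sigma/(\sigma+1)}r>1. \tag{12}$$

*Network.* Take disjoint highways $Y_0,\dots,Y_{N-1}$. Highway $Y_0$ is a path of $q$ roads, and each of the others is a single road. Type 1 is light on the even highways and heavy on the odd ones, and type 2 is the reverse. Write $y_i=z_i^{\rm light}+kz_i^{\rm heavy}$. Each road of $Y_0$ has latency $y_i^\sigma/q$. For $h\ge1$, highway $Y_h$ has latency $r^h(r^hy_i)^\sigma$.

Each source-destination pair has a *long* route, a *short* route, and a *main* demand of the type that is light on the long route.

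- For each $h\le N-2$ there is one pair, with long route $Y_h$, short route $Y_{h+1}$ and main demand $r^{-h}$.
- For $h=N-1$ there are $q$ pairs. Each has long route $Y_{N-1}$, its own single road of $Y_0$ as its short route, and main demand $r^{-(N-1)}/q=r$.

Each pair also has a small demand $\eta$ of the other type, which is light on the short route. Each pair has its own source and destination, joined to the ends of its two routes by ramps of latency $\eta x_i^\sigma$. On ramps we count all vehicles as light. The network is acyclic, and each pair has exactly two routes.

Let $f^*$ send the main demands along the long routes and the other demands along the short routes. Consider a pair with index $h$, long route $P$ and short route $Q$. As $\eta\to0$, we have $c^*(P)\to r^h$ and $c^*(Q)\to r^{h+1}$, where for $h=N-1$ we use $1/q=r^N$.

*The flow $f^*$ is the unique optimum.* All flow in $f^*$ is light, so (9) holds there with equality. By (9) and convexity,
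$$C(z)\ge C(z^*)+(\sigma+1)\sum_ic_i^*(w_i-w_i^*).$$
Put $\kappa=k^{\sigma/(\sigma+1)}$. As $\eta\to0$, a unit of main demand contributes $r^h$ to $\sum_ic_i^*w_i$ on the long route and $\kappa r^{h+1}$ on the short route. A unit of the other demand contributes $\kappa r^h$ and $r^{h+1}$, respectively. By (12), for small $\eta$ the flow $f^*$ is the unique minimizer of this sum, and hence of $C$.

*There is a second equilibrium.* Suppose some tolls with relative differentiation at most $\gamma$ were optimal. Then $f^*$ would be an equilibrium. Some drivers of each pair use $Q$ in $f^*$, so
$$c^*(Q)+\tau(Q)\le c^*(P)+\tau(P)+\gamma c^*(P).$$
Now send all drivers along their short routes. For every driver of the pair, the cost of $Q$ minus the cost of $P$ is at most
$$\gamma c^*(P)+\gamma c^*(Q)+\delta(Q)-\delta(P). \tag{13}$$
As $\eta\to0$, each highway road now carries $r$ times its flow in $f^*$, and this flow is heavy. Every highway latency is therefore multiplied by $(kr)^\sigma$, and (13) tends to
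$$r^h\big(\gamma(1+r)-\varphi(r)\big)<0 .$$
Expression (13) does not involve the tolls, so one sufficiently small $\eta$ works for all of them. The flow on the short routes is thus an equilibrium, and it is not optimal. ∎
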